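\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{prob}[thm]{Problem}
\newtheorem*{exmpc}{Example \ref{ex:G4} (continued)}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\GB}{\mathcal G}

\begin{document}

\title{The largest reduced Gr\"obner bases of primal and dual\\ minimum cost flow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reduced Gr\"obner basis of the toric ideal of a network is a minimal test set for the minimum cost flow problem, and each of its elements has a supply vector as its degree. We ask how the elements are distributed over the supply vectors. Although factorially many circuits may share a degree, we show that a supply vector with at least two sources carries at most one element, and that neighbouring supply vectors largely exclude each other. Conversely, one cost vector can occupy an inverse polynomial fraction of all possible degrees. It follows that the largest reduced Gr\"obner basis has $\Theta(3^dd^{-3/2})$ elements for networks on $d$ vertices, and $\Theta(4^nn^{-3/2})$ elements for the $2$-minors of an $n\times n$ matrix. For the acyclic tournament graph the maximum lies between $\Omega(3^dd^{-3})$ and $O(3^dd^{-5/2})$. The lower bound is reached by changing the cost of a single arc in an instance whose basis has $O(d^4)$ elements. For the dual problem on this graph the maximum is exactly $\lfloor\frac{7}{24}2^d\rfloor+\lfloor d/2\rfloor-1$. In particular, two problems of Ishizeki, Nakayama and Imai have negative answers.
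\end{abstract}

\section{Introduction}
The algorithm of Conti and Traverso~\cite{CT} solves all integer programs with a given matrix and cost vector by means of one reduced Gr\"obner basis. For the minimum cost flow problem this basis is a set of circuits of the network, and for the dual problem it is a set of cutsets. The union of the bases over all cost vectors is well understood: it consists of all circuits, respectively all cutsets~\cite{Stu}. Much less is known about how many of them one cost vector can need.

Ishizeki, Nakayama and Imai~\cite{INI}, continuing~\cite{II}, studied this for the acyclic tournament graph $G_d$ on $d$ vertices. They described several bases with $O(d^4)$ elements and found the largest cardinality for small $d$ by computer, without a description of the extremal costs. They asked whether the cardinality is polynomial in $d$, for the primal and for the dual problem \cite[Problems 4.12 and 5.5]{INI}. We are not aware of a published answer to either question. Nor do we know of an earlier determination of the largest cardinality for the transportation problem, whose toric ideal is generated by the $2$-minors of a generic matrix (see~\cite{Conca} for a survey).

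We start from a finer question. Each element of a basis has a degree, which is a right-hand side of the program, that is, a supply vector.
\begin{quote}
\emph{How many elements of one reduced Gr\"obner basis can belong to the same supply vector, and how many supply vectors can be occupied at the same time?}
\end{quote}
A supply vector with $k\geq2$ unit sources and $k$ unit sinks can be the degree of $k!(k-1)!/2$ circuits on these vertices alone. We show that at most one circuit of this degree enters the basis. Moreover, for $k\geq3$, among the $k+1$ supply vectors obtained from $k$ sources and $k+1$ sinks by omitting one sink, at most two are occupied. For general networks and for transportation problems, these two restrictions give the true maximum up to a constant factor.

Our upper bounds use unions of optimal matchings, which are the linkage trees of Sturmfels and Zelevinsky~\cite{SZ}; see also~\cite{LS}. One of our constructions uses the fact that optimal transport on a circle is given by shifts, for which we refer to Delon, Salomon and Sobolevski~\cite{DSS}. We prove the special cases that we need.

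Section~2 fixes the notation. Section~3 treats arbitrary networks: we prove the two restrictions (Theorem~\ref{thm:structure}) and deduce the order of the maximum (Theorem~\ref{thm:general}). Section~4 concerns the primal problem on $G_d$. We explain the computed values $5,15,37$, settle the first unknown case (Theorem~\ref{thm:small}), and determine the maximum up to a factor $O(\sqrt d)$ (Theorems~\ref{thm:upper} and~\ref{thm:onearc}). In Section~5 we describe every reduced Gr\"obner basis of the dual problem (Proposition~\ref{prop:dual}) and find the maximum exactly (Theorem~\ref{thm:dual}). Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Problem & In \cite{INI} & In this paper\\ \hline\hline
Primal on $G_d$, $d=4,5,6,7$ & $5,\ 15,\ 37,\ \geq75$ & $5,\ 15,\ 37,\ 78$\\ \hline
Primal on $G_d$ & $\geq\binom d3+\binom d4$ & $\Omega(3^dd^{-3})$ and $O(3^dd^{-5/2})$\\ \hline
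Dual on $G_d$ & $5,10,20,39$ for $d=4,\dots,7$ & $\lfloor\frac7{24}2^d\rfloor+\lfloor d/2\rfloor-1$\\ \hline
All networks on $d$ vertices & & $\Theta(3^dd^{-3/2})$\\ \hline
$n\times n$ transportation & & $\Theta(4^nn^{-3/2})$\\ \hline
\end{tabular}
\caption{Maximum cardinality of a reduced Gr\"obner basis.}
\label{tab:summary}
\end{table}

\section{Toric ideals of networks}
Let $A$ be an integer matrix with $n$ columns. Its \emph{toric ideal} $I_A$ is generated by the binomials $x^u-x^v$ with $u,v\in\NN^n$ and $Au=Av$. We call $Au$ the \emph{degree} of such a binomial. In this paper a cost vector $c\in\RR^n$ is \emph{generic} if its entries are positive and linearly independent over $\mathbb Q$. Such a vector defines a term order, and $\GB_c$ denotes the reduced Gr\"obner basis of $I_A$ for this order. A vector $u\in\NN^n$ is \emph{optimal} if it has the least cost among all $v\in\NN^n$ with $Av=Au$. If $u$ is optimal, then so is every $u'\in\NN^n$ with $u'\leq u$.

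\begin{prop}[{\cite[Chapters 1, 4, 5 and 8]{Stu}}]\label{prop:basic}
\mbox{}
\begin{enumerate}
\item[(i)] Every reduced Gr\"obner basis of $I_A$ equals $\GB_c$ for some generic $c$.
\item[(ii)] $\GB_c$ consists of the binomials $x^u-x^v$, where $u$ runs through the componentwise minimal non-optimal vectors and $v$ is the optimal vector with $Av=Au$.
\item[(iii)] If $A$ is totally unimodular, then these $u,v$ are $0/1$ vectors with disjoint supports, and $u-v$ has minimal support among the non-zero vectors in $\ker A$.
\end{enumerate}
\end{prop}

A \emph{network} $G$ is a directed graph without loops or parallel arcs; opposite arcs are allowed. Its incidence matrix $A$ has the column $e_i-e_j$ for each arc $(i,j)$, and is totally unimodular. By (iii), the vectors $u$ and $v$ of an element of $\GB_c$ are the forward and the backward arcs of a circuit of $G$. We put
\[
\mu(G):=\max_c|\GB_c|.
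\]
The \emph{acyclic tournament graph} $G_d$ has vertex set $[d]:=\{1,\dots,d\}$ and all arcs $(i,j)$ with $i<j$. The complete network $D_d$ has all arcs $(i,j)$ with $i\neq j$. The transportation network $K_{n,n}$ has all arcs from $n$ left vertices to $n$ right vertices.

\begin{exmp}\label{ex:G4}
On $G_4$, let $c$ be a generic vector close to $c_{ij}=20-ij$. By \cite[Theorem 4.8]{INI}, $\GB_c$ consists of $x_{14}x_{23}-x_{13}x_{24}$ and the four binomials $x_{ij}x_{jk}-x_{ik}$. Two of the latter have the same degree $e_1-e_4$.
\end{exmp}

We write $e_I:=\sum_{i\in I}e_i$, and $I+i$, $I-i$ for adding and removing an element. The Catalan number $C_k=\frac1{k+1}\binom{2k}k=\Theta(4^k(k+1)^{-3/2})$ counts the Dyck words of length $2k$. For each fixed real $\gamma$ we have
\begin{equation}\label{eq:sum}
\sum_k\binom d{2k}4^k(k+1)^\gamma=\Theta(3^dd^\gamma).
\end{equation}
Indeed, the binomial distribution $\binom dm2^m3^{-d}$ has exponentially small mass on $m\leq d/2$, and its mass on the even $m$ tends to $1/2$.

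\section{Degrees of Gr\"obner bases for general networks}

\subsection{Critical pairs of a matrix}
Let $\ell$ be a matrix with entries in $\RR\cup\{\infty\}$. We regard its finite cells as the weighted edges of a bipartite graph between rows and columns. A matching is \emph{on} $(I,J)$ if it covers exactly the rows $I$ and the columns $J$. It is \emph{optimal} if it is strictly lighter than every other matching on the same pair. Subsets of an optimal matching are optimal.

\begin{defn}
A pair $(I,J)$ of \emph{order} $|I|=|J|\geq2$ is \emph{critical} if there are two different matchings $M,N$ on $(I,J)$ such that $M$ is optimal and all proper subsets of $N$ are optimal.
\end{defn}

This property depends only on the submatrix $I\times J$, and it survives small perturbations of the finite entries.

\begin{lem}\label{lem:cycle}
In this situation $H:=M\cup N$ is a single cycle. For all $i\in I$ and $j\in J$, it contains exactly one matching on $(I-i,J-j)$, and that matching is optimal. In particular $H$, $M$ and $N$ are determined by $(I,J)$.
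\end{lem}

\begin{proof}
The symmetric difference of $M$ and $N$ contains a cycle. This cycle splits into matchings $M'\subseteq M$ and $N'\subseteq N$ on the same pair. As $M'$ is optimal, $N'$ is not, so $N'=N$ and $M'=M$. Hence we may write
\[
M=\{(i_t,j_t)\mid t\in\ZZ/k\},\qquad N=\{(i_t,j_{t+1})\mid t\in\ZZ/k\}.
\]
Give the arc $s\to t$ of the complete digraph on $\ZZ/k$ the length $\ell(i_s,j_t)-\ell(i_s,j_s)$. Since $M$ is optimal, all directed cycles have positive length.

A matching on $(I-i_t,J-j_s)$ is a bijection from $\ZZ/k-t$ to $\ZZ/k-s$. It decomposes into a path from $s$ to $t$, directed cycles and fixed points, and up to a constant its weight is the total length. So it is optimal if and only if there are no cycles and the path is the unique shortest one.

Applying this to $N-(i_{s-1},j_s)$, we see that $s\to s+1\to\dots\to s-1$ is a unique shortest path. Because cycles have positive length, each initial part $s\to s+1\to\dots\to t$ is a unique shortest path as well. The corresponding matching on $(I-i_t,J-j_s)$ is optimal and lies in $H$. It is the only such matching in $H$, since a union of disjoint paths has at most one perfect matching. Finally, $H$ is the union of these optimal matchings, $M$ is the optimal matching on $(I,J)$, and $N=H\setminus M$.
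\end{proof}

We denote this cycle by $H(I,J)$. The next lemma also holds with rows and columns interchanged.

\begin{lem}\label{lem:two}
\mbox{}
\begin{enumerate}
\item[(i)] If $(I,J+j)$ and $(I,J+j')$ are critical, then $H(I,J+j')$ arises from $H(I,J+j)$ by renaming $j$ as $j'$.
\item[(ii)] If $|I|=k\geq3$ and $|J|=k+1$, then at most two of the pairs $(I,J-j)$ are critical.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Deleting $j$ from $H(I,J+j)$ leaves a path. By Lemma~\ref{lem:cycle} this path is the union of the optimal matchings on the pairs $(I-i,J)$, $i\in I$, so it does not depend on $j$. The cycle is recovered by joining $j$ to both ends of the path.

(ii) Suppose that $(I,J-p)$, $(I,J-q)$ and $(I,J-r)$ are critical for distinct $p,q,r$. Let $\Gamma_p(q)$ be the set of neighbours of $q$ in $H(I,J-p)$, and similarly for the other choices. By (i) we have $\Gamma_p(q)=\Gamma_r(q)$ and $\Gamma_p(q)=\Gamma_q(p)$, and the same holds after permuting $p,q,r$. Thus
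\[
\Gamma_p(q)=\Gamma_r(q)=\Gamma_q(r)=\Gamma_p(r).
\]
But two vertices of a cycle of length $2k\geq6$ cannot have the same neighbours.
\end{proof}

\subsection{Critical pairs and Gr\"obner bases}

\begin{thm}\label{thm:structure}
Let $G$ be a network and $c$ a generic cost vector. For $i\neq j$ let $\ell(i,j)$ be the least cost of a directed path from $i$ to $j$, and put $\ell(i,j)=\infty$ if there is no such path or if $i=j$. Every element of $\GB_c$ has degree $e_I-e_J$ for disjoint vertex sets $I,J$ of the same size $k$, which we call its order.
\begin{enumerate}
\item[(i)] If $k\geq2$, then $(I,J)$ is critical for $\ell$, and no other element of $\GB_c$ has this degree.
\item[(ii)] For any disjoint $I,J$ with $|J|=|I|+1\geq4$, at most two of the vectors $e_I-e_{J-j}$ are degrees of elements of $\GB_c$. The same holds with sources and sinks interchanged.
\end{enumerate}
\end{thm}

\begin{proof}
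Let $x^u-x^v\in\GB_c$ and consider its circuit. Let $I$ be the set of vertices at which both arcs of the circuit leave, and $J$ the set at which both enter. These vertices alternate along the circuit, and each meets one arc of $u$ and one of $v$. At every other vertex of the circuit, one arc enters, one leaves, and both belong to the same term. Hence $Au=e_I-e_J$.

Let $k\geq2$. Each of $u$ and $v$ consists of $k$ vertex-disjoint directed paths from $I$ to $J$. Their end points form matchings $N$ and $M$ on $(I,J)$ respectively, and $N\neq M$ because $N\cup M$ is a cycle of length $2k$.

We claim that if an optimal vector $w$ consists of vertex-disjoint directed paths, then the matching $W$ of their end points is optimal. Each path is optimal, so $\ell(W)=c\cdot w$. For another matching $W'$ on the same pair, a sum of shortest paths gives a vector $w'$ with $Aw'=Aw$ and $c\cdot w'=\ell(W')$. The support of $w'$ connects two different paths of $w$, so $w'\neq w$ and $\ell(W')>\ell(W)$. This proves the claim.

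By the claim and Proposition~\ref{prop:basic}(ii), $M$ and all proper subsets of $N$ are optimal. Thus $(I,J)$ is critical. By Lemma~\ref{lem:cycle} it determines $M$ and $N$. These determine $v$ and $u$, since all the paths involved are unique shortest paths. This proves (i), and (ii) follows from Lemma~\ref{lem:two}(ii).
\end{proof}

Example~\ref{ex:G4} shows that uniqueness fails for $k=1$. However, an element $x^u-x^v$ is always determined by its degree and any one arc of $u$, because removing that arc leaves an optimal vector. For $k=1$ we may take the arc leaving the source. Hence a network on $d$ vertices has at most $d^3$ elements of order $0$ or $1$.

\begin{prop}\label{prop:realize}
Let $\ell$ be a matrix indexed by the vertices of $G$ which is finite exactly on the arcs. Let $L$ be sufficiently large, and let $c$ be generic and sufficiently close to $(L+\ell(i,j))_{(i,j)}$. Then every critical pair $(I,J)$ of $\ell$ with $I\cap J=\emptyset$ gives an element $x^N-x^M$ of $\GB_c$.
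\end{prop}

\begin{proof}
Let $I',J'$ be disjoint sets of size $m$. A non-negative integer vector of degree $e_{I'}-e_{J'}$ has an arc leaving each vertex of $I'$ and an arc entering each vertex of $J'$. So its entries sum to at least $m$, with equality exactly for the matchings on $(I',J')$. For large $L$, all other vectors of this degree are more expensive than any such matching. Therefore an optimal matching on a disjoint pair is an optimal vector. It follows that $M$ is optimal and that $N$ is a minimal non-optimal vector.
\end{proof}

\subsection{Bounds for the size of Gr\"obner bases}
To produce many critical pairs, we place the rows and the columns on a circle and rotate one against the other by a random amount. For $i,j\in[n]$ and $\theta\in\RR$ let
\[
\ell_\theta(i,j):=\min_{z\in\ZZ}\tfrac12(j+nz-i-\theta)^2 .
\]

\begin{lem}\label{lem:circle}
Let $I,J\subseteq[n]$ have size $k\geq2$. If $\theta$ is uniformly distributed in $[0,n)$, then $(I,J)$ is critical for $\ell_\theta$ with probability at least $2k/n^2$.
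\end{lem}

\begin{proof}
We first find the optimal matchings, following~\cite{DSS}. This part is valid for all $k\geq1$. List $I+n\ZZ$ and $J+n\ZZ$ increasingly as $(p_t)_{t\in\ZZ}$ and $(q_t)_{t\in\ZZ}$. A \emph{lift} is a bijection $\pi$ of $\ZZ$ with $\pi(t+k)=\pi(t)+k$, and its cost is $\frac12\sum_{t=1}^k(q_{\pi(t)}-p_t-\theta)^2$. Modulo $n$, the pairs $(p_t,q_{\pi(t)})$ form a matching on $(I,J)$. The weight of a matching is the least cost of its lifts.

If $s<t$ and $\pi(s)>\pi(t)$, then $s\not\equiv t\pmod k$. Exchanging these two values periodically lowers the cost by $(p_t-p_s)(q_{\pi(s)}-q_{\pi(t)})>0$. So every cheapest lift is a shift $\pi_s(t)=t+s$. The cost of $\pi_s$ minus the cost of $\pi_{s-1}$ equals $\alpha_s-n\theta$, where
\begin{equation}\label{eq:alpha}
\alpha_s=\sum_{t=1}^k\int_{q_{t+s-1}}^{q_{t+s}}(y-p_t)\,dy,
\qquad\text{and hence}\qquad
\alpha_{s+1}=\sum_{t=1}^k\int_{q_{t+s-1}}^{q_{t+s}}(y-p_{t-1})\,dy .
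\end{equation}
It follows that $\alpha_{s+1}-\alpha_s\geq n$ and $\alpha_{s+k}=\alpha_s+n^2$. Call $(\alpha_s,\alpha_{s+1})$ the \emph{window} of $\pi_s$. If $n\theta$ lies in it, then $\pi_s$ is the unique cheapest lift, and its matching is optimal.

Now let $k\geq2$, and delete from $\pi_s$ one pair $(p_t,q_{t+s})$ together with its translates. What remains is a shift for a pair of order $k-1$. In the first sum of \eqref{eq:alpha}, the only change is that $p_t$ is replaced by $p_{t+1}$ on $[q_{t+s-1},q_{t+s}]$. In the second, $p_t$ is replaced by $p_{t-1}$ on $[q_{t+s},q_{t+s+1}]$. Since all these points are integers, the window grows by at least $1$ at each end.

Suppose that $0<|n\theta-\alpha_s|<1$. The matchings of $\pi_{s-1}$ and $\pi_s$ are different, and one of them is optimal. By the previous paragraph, all proper subsets of both are optimal. So $(I,J)$ is critical. Modulo $n^2$, these values of $n\theta$ fill $k$ disjoint intervals of length $2$, apart from their midpoints.
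\end{proof}

\begin{thm}\label{thm:general}
\mbox{}
\begin{enumerate}
\item[(i)] $C_n-2\leq\mu(K_{n,n})\leq4C_n+\binom n2^2$ for all $n\geq2$.
\item[(ii)] The maximum of $\mu(G)$ over all networks on $d$ vertices is $\Theta(3^dd^{-3/2})$, and $\mu(D_d)$ has this order.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\nu_k$ be the number of elements of order $k$ in a basis $\GB_c$.

(i) Here $I$ is a set of left vertices, $J$ is a set of right vertices, and $k\geq2$. Theorem~\ref{thm:structure}(i) gives $\nu_2\leq\binom n2^2$ and $\nu_n\leq1$. For $3\leq k<n$, add one further right vertex to $J$ in all possible ways. By Theorem~\ref{thm:structure}(ii), $(n-k)\nu_k\leq2\binom nk\binom n{k+1}$, that is, $\nu_k\leq\frac2{k+1}\binom nk^2$. The upper bound follows from
\[
\sum_{k=0}^n\frac2{k+1}\binom nk^2=\frac2{n+1}\binom{2n+1}n<4C_n,
\]
where the term $k=0$ pays for $\nu_n$. By Lemma~\ref{lem:circle}, some $\ell_\theta$ has at least
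\[
\sum_{k=2}^n\frac{2k}{n^2}\binom nk^2=\frac1n\binom{2n}n-2\geq C_n-2
\]
critical pairs. Proposition~\ref{prop:realize} gives the lower bound.

(ii) For $3\leq k<d/2$, the same count gives $(d-2k)\nu_k\leq2\binom d{2k+1}\binom{2k+1}k$, that is, $\nu_k\leq2C_k\binom d{2k}$. The other orders contribute at most $d^3+d^4+2^d$. So the upper bound follows from \eqref{eq:sum}. For the lower bound, put the weights $\ell_\theta$ with $n=d$ on the arcs of $D_d$. The expected number of disjoint critical pairs is at least $\sum_{k\geq2}\frac{2k}{d^2}\binom d{2k}\binom{2k}k$, which is $\Theta(3^dd^{-3/2})$ by \eqref{eq:sum}. Now apply Proposition~\ref{prop:realize}.
\end{proof}

The initial ideals in (i) are the Stanley--Reisner ideals of the regular triangulations of the product of simplices $\Delta_{n-1}\times\Delta_{n-1}$ \cite[Chapter 8]{Stu}. So (i) also gives the order of the largest number of minimal non-faces of such a triangulation.

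\section{Gr\"obner bases of the primal problem on acyclic tournament graphs}
In this section $\ell$ is a $d\times d$ matrix which is finite exactly above the diagonal, and $\kappa(\ell)$ is the number of its critical pairs $(I,J)$ with $I\cap J=\emptyset$.

For disjoint sets $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_k\}$ define the \emph{height} $h(y):=|I\cap[y]|-|J\cap[y]|$. We call $(I,J)$ \emph{admissible} if $h(y)\geq1$ whenever $\min(I\cup J)\leq y<\max(I\cup J)$. For $k\geq2$ this means that $i_{t+1}<j_t$ for all $t<k$. Reading $I\cup J$ from left to right, with a plus for $I$ and a minus for $J$, gives the \emph{word} of the pair. The word of an admissible pair is a Dyck word of length $2k-2$ enclosed by a plus and a minus. So there are $C_{k-1}\binom d{2k}$ admissible pairs of order $k$.

\subsection{Upper bounds for the size of Gr\"obner bases}

\begin{prop}\label{prop:reduction}
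Every disjoint critical pair is admissible, and
\[
\mu(G_d)=\binom d3+\max_\ell\kappa(\ell)\leq\binom d3+\sum_{k\geq2}C_{k-1}\binom d{2k}.
\]
\end{prop}

\begin{proof}
Each matching on $(I,J)$ has exactly $h(y)$ cells $(i,j)$ with $i\leq y<j$. Since $H(I,J)$ is connected, it has such a cell whenever $\min(I\cup J)\leq y<\max(I\cup J)$. This proves admissibility.

The graph $G_d$ has no directed cycle, so there are no elements of order $0$. An element $x^u-x^v$ of degree $e_i-e_j$ is determined by the first arc of the path $u$. This arc differs from the first arc of the shortest path $v$, which leaves at most $j-i-1$ choices. So there are at most $\sum_{i<j}(j-i-1)=\binom d3$ elements of order $1$, and Theorem~\ref{thm:structure} gives $\mu(G_d)\leq\binom d3+\max_\ell\kappa(\ell)$.

Conversely, the cost vector of Proposition~\ref{prop:realize} yields $\kappa(\ell)$ elements of order at least $2$. For this cost vector all single arcs are optimal, so the $\binom d3$ binomials $x_{ij}x_{jk}-x_{ik}$ also belong to the basis.
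\end{proof}

For $d=4,5,6$ the bound equals $5,15,37$, which are the maxima computed in \cite[Table 2]{INI}. For large $d$ it can be improved by a factor of order $d$.

\begin{thm}\label{thm:upper}
$\mu(G_d)=O(3^dd^{-5/2})$.
\end{thm}

\begin{proof}
Let $3\leq k<d/2$, and let $\nu_k$ be the number of disjoint critical pairs of order $k$. Take such a pair $(I,J)$ and a vertex $i\notin I\cup J$. The word of $(I+i,J)$ becomes a Dyck word when a minus is appended. So at most $C_{k+1}\binom d{2k+1}$ pairs arise in this way, and each arises at most twice by Lemma~\ref{lem:two}(ii). Hence
\[
\nu_k\leq\frac{2C_{k+1}}{d-2k}\binom d{2k+1}=\frac{2C_{k+1}}{2k+1}\binom d{2k}.
\]
The orders $2$ and $d/2$ contribute at most $d^4+2^d$. Now apply \eqref{eq:sum} with $\gamma=-5/2$.
\end{proof}

\subsection{The maximum for at most seven vertices}
We abbreviate $(\{1,2,3\},\{4,5,6\})$ to $123|456$, and so on. A \emph{heavy transversal} of a $3\times3$ matrix is a set $Z$ of three cells in distinct rows and columns with the following properties: the other six cells are finite, and in every $2\times2$ submatrix the diagonal that meets $Z$ is strictly heavier than the other diagonal. Note that exactly one of the two diagonals meets $Z$.

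If there is a heavy transversal, then every matching of size $2$ that avoids $Z$ is optimal, and every matching of size $3$ that meets $Z$ can be improved. Exactly two matchings of size $3$ avoid $Z$. Hence the pair is critical as soon as these two have different weights.

\begin{thm}\label{thm:small}
For $d=4,5,6,7$ we have $\mu(G_d)=5,15,37,78$ respectively.
\end{thm}

\begin{proof}
For $d\leq6$ the upper bound is Proposition~\ref{prop:reduction}. For $d=7$ we have $\binom73+\binom74=70$, so we must show that at most $8$ of the $14$ admissible pairs of order $3$ are critical. The reflection $i\mapsto8-i$, combined with the exchange of sources and sinks, permutes these pairs. They are the six pairs
\begin{equation}\label{eq:six}
123|456,\quad123|457,\qquad123|467,\quad125|467,\quad135|467,\quad235|467,
\end{equation}
their six mirror images, and the symmetric pairs $123|567$ and $125|367$. It suffices to show that at most three pairs in \eqref{eq:six} are critical.

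By Lemma~\ref{lem:two}(ii), at most two of the last four are critical. So we may assume that the first two are both critical. Then $123|467$ is not, by the same lemma. Let $p,q\in\{1,2,3\}$ be distinct. By Lemmas~\ref{lem:cycle} and~\ref{lem:two}(i), the optimal matchings on $pq|46$ and $pq|47$ give column $4$ to the same row. Suppose that $pq5|467$ is critical. Since $\ell(5,4)=\infty$, row $5$ is adjacent to columns $6$ and $7$ in its cycle. The rest of the cycle is the path $6,p,4,q,7$, up to exchanging $p$ and $q$. By Lemma~\ref{lem:cycle}, column $4$ then goes to $q$ on $pq|46$ and to $p$ on $pq|47$, a contradiction. This proves the upper bound.

For the lower bound, take $\ell(1,2)=\ell(6,7)=0$ and the entries in the left table below. This matrix is invariant under the reflection. The right table lists five heavy transversals, each of which is checked on the nine $2\times2$ submatrices.
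\[
\begin{array}{c|ccccc}
\ell&3&4&5&6&7\\\hline
1&0&0&4&0&0\\
2&2&1&0&4&0\\
3&\infty&3&0&0&4\\
4&\infty&\infty&3&1&0\\
5&\infty&\infty&\infty&2&0
\end{array}
\qquad\qquad
\begin{array}{c|c}
\text{pair}&Z\\\hline
123|567&(1,5),(2,6),(3,7)\\
125|367&(1,7),(2,6),(5,3)\\
123|456&(1,5),(2,6),(3,4)\\
125|467&(1,7),(2,6),(5,4)\\
235|467&(2,6),(3,7),(5,4)
\end{array}
\]
The last three have the mirror images $234|567$, $124|367$ and $124|356$. After a small generic perturbation of $\ell$, these eight pairs and all admissible pairs of order $2$ are critical. This gives $78$. The pairs $123|456$ and $124|356$ lie in $[6]$, so restricting $\ell$ to $[6]$ gives $20+15+2=37$. Restricting it to $[5]$ and $[4]$ gives $15$ and $5$.
\end{proof}

\subsection{Changing the cost of one arc}
Let $L$ be large. The costs $c_{ij}=L-ij$ satisfy $c_{ij}+c_{jk}>c_{ik}$ for $i<j<k$, and $c_{il}+c_{jk}>c_{ik}+c_{jl}$ for $i<j<k<l$. By \cite[Theorem 4.8]{INI}, the reduced Gr\"obner basis for any such costs has $\binom d3+\binom d4$ elements.

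\begin{thm}\label{thm:onearc}
If the single cost $c_{1d}$ is lowered by a suitable amount, then the reduced Gr\"obner basis has $\Omega(3^dd^{-3})$ elements, for every sufficiently small generic perturbation used to break ties. In particular, $\lim_{d\to\infty}\mu(G_d)^{1/d}=3$.
\end{thm}

Let $\mathcal P$ be the set of admissible pairs with $i_1=1$ and $j_k=d$. By \eqref{eq:sum},
\[
|\mathcal P|=\sum_kC_k\binom{d-2}{2k}=\Theta(3^dd^{-3/2}).
\]
Define the \emph{area} of $(I,J)\in\mathcal P$ by
\[
a(I,J):=\sum_{t=1}^{k-1}(i_{t+1}-i_t)(d-j_t).
\]
For a positive integer $m$, put $\ell_m(1,d):=-d-m+\frac12$, and $\ell_m(i,j):=-ij$ for all other arcs.

\begin{lem}\label{lem:area}
Every pair in $\mathcal P$ of order $k\geq2$ and area $m$ is critical for $\ell_m$.
\end{lem}

\begin{proof}
For any $(I,J)\in\mathcal P$ of order $k\geq2$, admissibility gives the two matchings
\[
M=\{(i_t,j_t)\mid t\leq k\},\qquad N=\{(i_{t+1},j_t)\mid t<k\}+(1,d).
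\]
By the rearrangement inequality, the increasing bijection between two sets is strictly the lightest for the weights $-ij$. Hence $M$ is strictly the lightest matching on $(I,J)$ that avoids $(1,d)$, and $N$ is strictly the lightest one that contains it. Moreover $N-(1,d)$ is optimal. We have
\[
\ell_m(N)-\ell_m(M)=\sum_{t=1}^ki_tj_t-\sum_{t=1}^{k-1}i_{t+1}j_t-d-m+\tfrac12=a(I,J)-m+\tfrac12 .
\]
So $M$ is optimal if the area is at least $m$, and $N$ is optimal otherwise.

Now let the area be $m$. It remains to show that $N':=N-(i_{t+1},j_t)$ is optimal for each $t<k$. This is trivial for $k=2$. For $k\geq3$, the pair $(I-i_{t+1},J-j_t)$ lies in $\mathcal P$, and $N'$ is its matching of the second kind. Its area is $m-(i_{t+1}-i_t)(j_{t+1}-j_t)<m$, so $N'$ is optimal.
\end{proof}

\begin{lem}\label{lem:concentration}
For large $d$, at least a third of the pairs in $\mathcal P$ have area $\binom{d-1}2-O(d^{3/2})$.
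\end{lem}

\begin{proof}
The average of the maximum height over the Dyck words of length $2k$ is $O(\sqrt k)$, by de Bruijn, Knuth and Rice~\cite{BKR}. In $\mathcal P$, all admissible words of a given length occur equally often. By Markov's inequality there is therefore a constant $\lambda$ such that at least half of the pairs in $\mathcal P$ satisfy $h\leq\lambda\sqrt d$ everywhere.

Put $r:=\lceil6\lambda\sqrt d\rceil$. Among all $3^d$ pairs of disjoint subsets of $[d]$, consider those in which some $r$ consecutive vertices include fewer than $r/6$ elements of $I$. By the Chernoff bound there are at most $3^dde^{-r/24}=o(|\mathcal P|)$ of them. So at least a third of the pairs in $\mathcal P$ satisfy
\begin{equation}\label{eq:dense}
|I\cap(x,y]|\geq r/6\geq h(y)\qquad\text{whenever } 1\leq x\leq y-r,\ y\leq d .
\end{equation}

The $t$-th term of the area counts the points $(x,y)$ with $i_t\leq x<i_{t+1}$ and $j_t\leq y<d$. Thus $a(I,J)$ is the number of $(x,y)\in[d-1]^2$ with $|I\cap[x]|\leq|J\cap[y]|$. Since $h(y)\geq1$, this condition says that $x<y$ and $|I\cap(x,y]|\geq h(y)$. Under \eqref{eq:dense} we obtain $\binom{d-1}2-rd\leq a(I,J)\leq\binom{d-1}2$.
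\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onearc}]
By Lemma~\ref{lem:concentration}, some integer $m>0$ is the area of $\Omega(|\mathcal P|d^{-3/2})=\Omega(3^dd^{-3})$ pairs. They have order at least $2$, since the area is positive. Lower $c_{1d}$ by $m-\frac12$, and apply Lemma~\ref{lem:area} and Proposition~\ref{prop:realize}. The limit follows together with Theorem~\ref{thm:upper}.
\end{proof}

We have not been able to close the gap of order $\sqrt d$ between Theorems~\ref{thm:upper} and~\ref{thm:onearc}. The construction of Lemma~\ref{lem:circle} does not apply directly, because its shifts use arcs in both directions.

\begin{prob}
Is $\mu(G_d)=3^dd^{-\gamma+o(1)}$ for some $\gamma\in[5/2,3]$, and if so, for which $\gamma$?
\end{prob}

\section{Gr\"obner bases of the dual problem on acyclic tournament graphs}
Let $A$ be the incidence matrix of $G_d$. The coefficient matrix $B$ of the dual problem in \cite[Section 5]{INI} is a fundamental circuit matrix of $G_d$. It is totally unimodular, its kernel is the row space of $A$, and the minimal supports in this kernel are the cutsets. For $\emptyset\neq S\subsetneq[d]$ put $\overline S:=[d]\setminus S$ and
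\[
\delta(S):=\{(i,j)\mid i<j,\ i\in S,\ j\in\overline S\},\qquad f_S:=x^{\delta(S)}-x^{\delta(\overline S)} .
\]
By Proposition~\ref{prop:basic}(iii), every reduced Gr\"obner basis of $I_B$ consists of binomials $f_S$. Let $\mu^*(d)$ be the largest cardinality of such a basis.

Let $w$ be a generic cost vector for $I_B$, and put $b:=Aw$. The costs of the two terms of $f_S$ differ by $b(S):=\sum_{i\in S}b_i$. Hence the initial ideal is
\begin{equation}\label{eq:initial}
\langle\,x^{\delta(S)}\mid b(S)>0\,\rangle .
\end{equation}
The supply vector $b$ is \emph{nondegenerate}: we have $b([d])=0$, $b([t])>0$ for $1\leq t<d$, and $b(S)\neq0$ for $\emptyset\neq S\subsetneq[d]$.

Conversely, every nondegenerate $b$ equals $Aw$ for a positive $w$. To see this, put a small flow on the arcs $(i,j)$ with $j>i+1$ and solve for the arcs $(i,i+1)$. A small perturbation makes $w$ generic and keeps the signs of all $b(S)$. So the reduced Gr\"obner bases of $I_B$ are exactly the bases $\GB^*_b$ with initial ideal \eqref{eq:initial}, for nondegenerate $b$.

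\subsection{Description of the Gr\"obner bases}

\begin{defn}
Fix a nondegenerate $b$. A non-empty set $T\subsetneq[d]$ is \emph{forward} if $b(X)>0>b(Y)$ whenever $T$ is split into a non-empty initial segment $X$ and a non-empty final segment $Y$. In particular, singletons are forward.
\end{defn}

\begin{prop}\label{prop:dual}
$\GB^*_b$ consists of the binomials $f_S$ such that $b(S)>0$ and both $S$ and $\overline S$ are forward.
\end{prop}

\begin{proof}
Let $b(S)>0$. Then $S$ is not a final segment of $[d]$, so $\min S<q:=\max\overline S$. The vertex $q$ is the largest head of an arc in $\delta(S)$, and $S$ consists of the tails of these arcs and the vertices beyond $q$. Thus $\delta(S)$ determines $S$. It follows that $f_S\in\GB_b^*$ if and only if there is no $S'\neq S$ with $b(S')>0$ and $\delta(S')\subseteq\delta(S)$.

Suppose that there is no such $S'$. If $S$ is split into $X$ and $Y$ as in the definition, then $\delta(Y)\subseteq\delta(S)$. So $b(Y)<0$ and $b(X)=b(S)-b(Y)>0$. If $\overline S$ is split into $X$ and $Y$, then $\delta(\overline X)\subseteq\delta(S)$. So $b(X)>0$ and $b(Y)=-b(S)-b(X)<0$. Thus both sets are forward.

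Conversely, suppose that both sets are forward, and let $b(S')>0$ and $\delta(S')\subseteq\delta(S)$. Put $p':=\min S'$ and $q':=\max\overline{S'}$, so that $p'<q'$. For each $i$ with $p'\leq i\leq q'$, the set $\delta(S')$ contains $(i,q')$ if $i\in S'$, and $(p',i)$ otherwise. Hence $S$ and $S'$ agree on this interval, and
\[
S'=(S\setminus X)\cup Y,\qquad X:=\{i\in S\mid i<p'\},\qquad Y:=\{i\in\overline S\mid i>q'\}.
\]
If $X\neq\emptyset$, then $S\setminus X$ is a proper final segment of $S$ containing $p'$, and so $b(X)>b(S)$. If $Y\neq\emptyset$, then $\overline S\setminus Y$ is a proper initial segment of $\overline S$ containing $q'$, and so $-b(Y)>b(S)$. Since $b(S')=b(S)-b(X)+b(Y)$ is positive, both $X$ and $Y$ are empty. Thus $S'=S$.
\end{proof}

Consequently $|\GB^*_b|$ is the number of unordered partitions of $[d]$ into two forward sets.

\begin{exmpc}
For $b=(10,2,-1,-11)$, the sets $S$ of Proposition~\ref{prop:dual} are $\{2\}$, $\{1,2,4\}$, $\{2,3\}$, $\{1\}$ and $\{1,3\}$. The initial terms are $x_{23}x_{24}$, $x_{13}x_{23}$, $x_{24}x_{34}$, $x_{12}x_{13}x_{14}$ and $x_{12}x_{14}x_{34}$.
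\end{exmpc}

\subsection{The maximum size of Gr\"obner bases}
Put $\varphi_n:=\lfloor2^{n+1}/3\rfloor+\lfloor n/2\rfloor$. Then $\varphi_0=0$, $\varphi_1=1$ and $\varphi_n=\varphi_{n-2}+2^{n-1}+1$.

\begin{lem}\label{lem:forward}
An interval of $n<d$ vertices has at most $\varphi_n$ forward subsets.
\end{lem}

\begin{proof}
This is clear for $n\leq1$. Otherwise let $p<q$ be the ends of the interval, and let $U$ be a subset of its interior. Suppose that $U\neq\emptyset$. If $U+p$ is forward then $b(U)<0$, and if $U+q$ is forward then $b(U)>0$. So at most two of the sets $U+p$, $U+q$, $U+p+q$ are forward. For $U=\emptyset$ there are at most three. Hence at most $2(2^{n-2}-1)+3=2^{n-1}+1$ forward subsets meet $\{p,q\}$, and induction finishes the proof.
\end{proof}

\begin{thm}\label{thm:dual}
For all $d\geq3$,
\[
\mu^*(d)=\Bigl\lfloor\frac7{24}\,2^d\Bigr\rfloor+\Bigl\lfloor\frac d2\Bigr\rfloor-1 .
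\]
With $W:=\{2,\dots,d-1\}$, the maximum is attained by every $b\in\RR^d$ with $b([d])=0$ which satisfies
\begin{enumerate}
\item[(a)] $\min(b_p,-b_q)>\sum_{p<i<q}|b_i|$ whenever $p<q$ and $p+q=d+1$, and
\item[(b)] $b(W)>0$, and $|b(U)|>b(W)$ for all non-empty proper subsets $U$ of $W$.
\end{enumerate}
\end{thm}

\begin{proof}
The asserted value equals $\varphi_{d-2}+2^{d-3}$. We count the partitions of $[d]$ into two forward sets.

\medskip\noindent\emph{Upper bound.}
If $1$ and $d$ lie in the same part, then the other part is a forward subset of $W$. By Lemma~\ref{lem:forward} there are at most $\varphi_{d-2}$ such partitions. Otherwise the parts are $U+1$ and $U'+d$, where $W$ is the disjoint union of $U$ and $U'$. If both parts are forward, then $b(U)\leq0\leq b(U')$, and one inequality is strict because $W\neq\emptyset$. So at most one of the ordered pairs $(U,U')$ and $(U',U)$ occurs. This gives at most $2^{d-3}$ further partitions.

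\medskip\noindent\emph{Existence of $b$.}
Start with $b_p=-b_{d+1-p}=3^{-p}$ for $p\leq d/2$, with middle entry $0$ if $d$ is odd. This vector satisfies the open condition (a). Perturb its entries in $W$ slightly, keeping $b(W)=0$, so that no non-empty proper subset of $W$ has sum $0$. Then add a sufficiently small $\varepsilon>0$ to $b_2$ and subtract it from $b_d$. Now (a) and (b) both hold.

\medskip\noindent\emph{Equality.}
Let $b$ be as in the statement. By (b), no non-empty subset of $W$ has sum $0$, and neither does its complement. By (a), no set containing exactly one of $1$ and $d$ has sum $0$. Also by (a), all positive entries of $b$ precede all negative ones. Hence $b$ is nondegenerate.

This sign pattern has a further consequence. If $b(U)>0$, then every non-empty initial segment of $U$ has positive sum, because either it contains only positive entries or the rest of $U$ contains only negative ones. Likewise, if $b(U)<0$, then every non-empty final segment of $U$ has negative sum.

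Let $p<q$ with $p+q=d+1$, and let $U$ lie strictly between $p$ and $q$. By (a), a subset of $U+p+q$ has positive sum if it contains $p$ but not $q$, and negative sum if it contains $q$ but not $p$. Together with the previous paragraph, this shows:
\begin{itemize}
\item $U+p+q$ is forward, unless it is all of $[d]$;
\item $U+p$ is forward if $U=\emptyset$ or $b(U)<0$;
\item $U+q$ is forward if $U=\emptyset$ or $b(U)>0$.
\end{itemize}
So equality holds at every step of the proof of Lemma~\ref{lem:forward} for the interval $W$, and $W$ has exactly $\varphi_{d-2}$ forward subsets. Their complements contain $1$ and $d$, so they are forward as well.

Finally, consider one of the $2^{d-3}$ unordered splittings of $W$ into $U$ and $U'$. If one part is empty, call it $U$; then $b(U')>0$. Otherwise (b) shows that the two sums have opposite signs, and we choose the names so that $b(U)<0<b(U')$. In both cases $U+1$ and $U'+d$ are forward. Hence $|\GB_b^*|=\varphi_{d-2}+2^{d-3}$.
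\end{proof}

Thus the largest share of the $2^{d-1}-1$ cutsets that one supply vector can need tends to $7/12$. Table~\ref{tab:dual} lists the first values. Those for $d=4,\dots,7$ agree with the computer enumeration in \cite[Table 3]{INI}.

\begin{table}[ht]
\centering
\begin{tabular}{|c||r|r|r|r|r|r|r|r|}
\hline
$d$&3&4&5&6&7&8&9&10\\\hline
$\mu^*(d)$&2&5&10&20&39&77&152&302\\\hline
number of cutsets&3&7&15&31&63&127&255&511\\\hline
\end{tabular}
\caption{The largest reduced Gr\"obner bases of the dual problem.}
\label{tab:dual}
\end{table}

\end{document}
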